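\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\aU}{\alpha^{(1)}}
\newcommand{\aL}{\alpha^{(2)}}
\newcommand{\Sh}{\widehat{\Sigma}_{NT}}
\newcommand{\convd}{\overset{d}{\to}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{Standard Likelihood Inference in Monotone Poisson Threshold Network GARCH Models:\\ An Exact Criterion and a Tipping-Point Exception}
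\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies maximum likelihood estimation (MLE) of the Poisson threshold network GARCH model on $N$ nodes over $T\to\infty$ periods, without contraction or weak dependence. We assume an interior parameter, a stable upper regime, a link of non-negligible weight at a positive fraction of the nodes, and initial values whose effect is negligible after a burn-in. The MLE is then $\sqrt{NT}$-consistent. If the response to a node's own count is nondecreasing, the MLE is asymptotically mixed normal if and only if the derivative of the expected average count with respect to the intercept is $o(\sqrt{NT})$. Consequently, for a fixed or stationary start, the intercepts at which this approximation errs by a given amount have Lebesgue measure $O((NT)^{-1/2})$. Among nondecreasing responses, the sign of the asymmetry decides whether exceptions exist. There are none if the upper coefficient is at most the lower one. Otherwise the bound is attained on a block network started from zero, where the limit law is governed by the explosion time of a Riccati diffusion and Wald tests can over-reject.
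\end{abstract}

{\small\noindent\textbf{Keywords}: High-dimensional count time series, threshold GARCH, network multiplier, mixed normality, tipping point.

\noindent\textbf{MSC 2020 Subject Classification}: Primary 62M10, 62F12; Secondary 60K35, 60F17.}

\section{Introduction}

Counts of accidents, infections or trades are often recorded repeatedly at the nodes of a network. For a single series, a common description is the Poisson GARCH model \citep{ferland,fokianos}, to which \citet{wang} added a threshold. Network autoregressions for counts of growing dimension were developed by \citet{af23,af24}. \citet{pana} combined these features in the Poisson threshold network GARCH model (PTNGARCH), in which a node reacts to its own last count with coefficient $\aU$ above a threshold and $\aL$ below it.

The large-network theory of these models relies on the system forgetting its past at a rate that does not deteriorate with $N$. \citet{af23} use contraction for stability, and for inference they assume mixing and convergence of the normalized information matrix. \citet{pana} assume contraction, weak dependence of the counts in the sense of \citet{panb}, polynomial decay of the weights in $|i-j|$, a lower bound on the information, and $N=o(T)$. Their own numbers point beyond these conditions. The contraction constant, which must be below one, equals $1.3$ in their simulations and $0.999997$ at their empirical estimate. Yet their simulated confidence intervals cover well, also on networks without decaying weights. We ask when the usual likelihood inference is actually valid.

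Without weak dependence the sample information may stay random and be correlated with the score. Three lines of earlier work bear on this difficulty. \citet{dh} prove local asymptotic normality for mean-field diffusions, over a fixed time horizon. \citet{cj} and \citet{deb} prove studentized central limit theorems for random fields regardless of phase transitions. They need summands that are centred given all other sites, whereas a likelihood score is centred only given the past. Closest to our method is the theory of non-ergodic inference \citep{sweeting,jeganathan,lecam}. There, a quadratic likelihood is mixed normal when the limit law of its information is unaffected by local changes of the parameter, and this holds on average over the parameter. That theory does not tell us whether a given parameter of a given network has this property, or how large the set of exceptions is.

Under Assumptions \ref{as_theta}--\ref{as_net} below, which involve neither contraction nor dependence coefficients, our contributions are the following.
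\begin{enumerate}
\item The MLE is $\sqrt{NT}$-consistent. For a monotone response, a single number decides whether it is asymptotically mixed normal: the network multiplier must be $o(\sqrt{NT})$.
\item For a monotone response and a fixed or stationary start, the exceptional intercepts have measure $O((NT)^{-1/2})$, uniformly over networks. There are no exceptions if also $\aU\le\aL$.
\item For every asymmetry $\aU>\aL$, however small, this order is attained on a block network started from zero, at a suitable intercept and network coefficient. We derive the limit law there and show that Wald statistics need not be $\chi^2$.
\end{enumerate}

Section \ref{s_model} sets out the model. Section \ref{s_est} treats estimation and states the criterion, and Section \ref{s_test} applies it to testing. Section \ref{s_tip} gives the exceptional limit and returns to the numbers above. All proofs are in the appendix.

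\section{Model setting and stationarity over time}\label{s_model}

A network is an $N\times N$ matrix $W$ with $w_{ij}\ge0$, $w_{ii}=0$ and $\sum_jw_{ij}\le1$. It may be directed or weighted. Let $N_{it}(\cdot)$ be independent unit Poisson processes, independent of the initial state $(y_{i0},\lambda_{i0})_{i\le N}$, and let $\cH_t$ be generated by that state and these processes up to time $t$. The model of \citet{pana} is
\begin{equation}\label{model}
\begin{aligned}
y_{it}&=N_{it}(\lambda_{it}),&\qquad \lambda_{it}&=\omega+\psi(y_{i,t-1})+\xi z_{i,t-1}+\beta\lambda_{i,t-1},\\
z_{it}&=\textstyle\sum_jw_{ij}y_{jt},& \psi(y)&=\big(\aU1_{\{y\ge r\}}+\aL1_{\{y<r\}}\big)y,
\end{aligned}
\end{equation}
with $\omega>0$, nonnegative coefficients and an integer threshold $r\ge2$. Write $\theta=(\omega,\aU,\aL,\xi,\beta)'$ and $\nu=(\theta',r)'$. The Lipschitz constant of $\psi$ on the integers is
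$$\alpha^*=\max\big\{\aU,\aL,|\aU r-\aL(r-1)|\big\},$$
and the contraction condition of \citet{pana} is $\alpha^*+\xi+\beta<1$. We require only that the upper regime be stable:
\begin{equation}\label{stable}
\rho:=\aU+\xi+\beta<1 .
\end{equation}

\begin{theorem}\label{t_stat}
Under \eqref{stable}, model \eqref{model} has a unique stationary law on every finite network, and converges to it from every initial state. Each stationary moment of $y_{it}$ and $\lambda_{it}$ has a bound that does not depend on the network.
\end{theorem}

For $N=1$ compare \citet{wang}. Theorem \ref{t_stat} gives no rate of convergence that is uniform in $N$, and none is used below.

We call the response \emph{monotone} if $\psi$ is nondecreasing, that is, if $\aU r\ge\aL(r-1)$. This includes all models with $\aU\ge\aL$.

\section{Parameter estimation with $T\to\infty$ and fixed or growing $N$}\label{s_est}

Put $n=NT$. We observe $y_{it}$ for $0\le t\le T$, generated with $\nu_0=(\theta_0',r_0)'$. Let $\tilde\lambda_{it}(\nu)$ solve the recursion in \eqref{model} from $\tilde\lambda_{i0}=0$. With a burn-in of $\ell\ge0$ periods, the log-likelihood is
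$$\tilde L(\nu)=\frac1n\sum_{i=1}^N\sum_{t=\ell+1}^T\big[y_{it}\log\tilde\lambda_{it}(\nu)-\tilde\lambda_{it}(\nu)\big].$$
Let $\hat\theta^{(r)}$ maximize $\tilde L(\cdot,r)$ over $\Theta$, and let $\hat r$ maximize $\tilde L(\hat\theta^{(r)},r)$ over $\{2,\dots,\bar r\}$. We write $\hat\theta=\hat\theta^{(r_0)}$ and
$$\Sh=\frac1n\sum_{i=1}^N\sum_{t=\ell+1}^T\left[\frac1{\tilde\lambda_{it}}\frac{\partial\tilde\lambda_{it}}{\partial\theta}\frac{\partial\tilde\lambda_{it}}{\partial\theta'}\right](\hat\theta,r_0).$$
Limits are taken along sequences with $T\to\infty$. The network, its size, the initial law and $\theta_0$ may all vary along the sequence.

\begin{assumption}\label{as_theta}
$\Theta$ is a compact box in $(0,\infty)\times[0,\infty)^3\times[0,1)$, and $r_0\in\{2,\dots,\bar r\}$. The vector $\theta_0$ lies in a fixed compact subset $\cK$ of the interior of $\Theta$ on which \eqref{stable} holds.
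\end{assumption}

\begin{assumption}\label{as_init}
(a) Each moment of $y_{i0}+\lambda_{i0}$ is bounded uniformly in $i,N,T$. (b) $\ell=o(T)$, and either all $\lambda_{i0}=0$ or $N\bar\beta^{2\ell}=o(T)$, where $\bar\beta=\max_\Theta\beta$.
\end{assumption}

\begin{assumption}\label{as_net}
For a fixed $\kappa>0$, at least $\kappa N$ nodes $i$ have $\max_jw_{ij}\ge\kappa$.
\end{assumption}

\begin{remark}
The stationary law satisfies Assumption \ref{as_init}(a). Part (b) holds with $\ell=0$ if $N=o(T)$, and with $\ell$ a suitable multiple of $\log N$ if $\log N=o(T)$. Assumption \ref{as_net} follows from the decay condition of \citet{pana}. It also holds for all row-normalized graphs with bounded average degree and no isolated nodes, however large their hubs. It excludes networks such as the complete graph, on which $z_{it}$ can be nearly collinear with the intercept.
\end{remark}

\begin{theorem}\label{t_rate}
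Under Assumptions \ref{as_theta}--\ref{as_net}, the sequences $\sqrt{NT}(\hat\theta-\theta_0)$, $\Sh$ and $\Sh^{-1}$ are $O_p(1)$. If $|\aU_0-\aL_0|$ is bounded away from zero, then $\Pp(\hat r=r_0)\to1$.
\end{theorem}

Let $Z_{NT}=\sqrt{NT}\,\Sh^{1/2}(\hat\theta-\theta_0)$, and let $Z\sim N(0,I_5)$ be independent of the data. Denote by $d_{NT}$ the bounded Lipschitz distance between the laws of $(Z_{NT},\Sh)$ and $(Z,\Sh)$. We call the MLE \emph{standard} if $d_{NT}\to0$. This is asymptotic mixed normality: the information may stay random, but the studentized estimator is normal and independent of it.

Let $m(\omega)=\E[n^{-1}\sum_{i,t}y_{it}]$ be the expected average count over $1\le t\le T$ when the intercept is changed to $\omega$, the other parameters and the initial law being held fixed. Define
$$\chi_{NT}=m'(\omega_0),\qquad R_{NT}=\frac{\sum_{i,t}(y_{it}-\lambda_{it})}{\big(\sum_{i,t}\lambda_{it}\big)^{1/2}} .$$
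We call $\chi_{NT}$ the \emph{network multiplier}. In the linear model it is at most $1/(1-\rho)$. The standardized total residual $R_{NT}$ is the score statistic for a common rescaling of all intensities. Our main result is the following.

\begin{theorem}\label{t_main}
Let Assumptions \ref{as_theta}--\ref{as_net} hold and let the response at $\nu_0$ be monotone. Then $0\le\chi_{NT}\le C\sqrt{NT}$ for a constant $C$, and the following are equivalent:
\begin{itemize}
\item[(a)] the MLE is standard;
\item[(b)] $\chi_{NT}=o(\sqrt{NT})$;
\item[(c)] $R_{NT}\convd N(0,1)$.
\end{itemize}
\end{theorem}

\begin{remark}
The multiplier plays the role of the susceptibility in the central limit theorem of \citet{newman} for associated fields. There it must be finite. Here it may diverge at any rate short of the largest possible one. One derivative, in one direction and at one point, controls all five coordinates of the estimator.
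\end{remark}

\section{Hypothesis testing with $T\to\infty$ and fixed or growing $N$}\label{s_test}

For a fixed $s\times5$ matrix $\Gamma$ of rank $s$, the Wald statistic for $H_0:\Gamma\theta_0=\eta$ is
$$W_{NT}=NT\,(\Gamma\hat\theta-\eta)'\big(\Gamma\Sh^{-1}\Gamma'\big)^{-1}(\Gamma\hat\theta-\eta).$$
Under $H_0$ it is the squared length of a rank-$s$ projection of $Z_{NT}$, and the projection is a continuous function of $\Sh$. Hence $W_{NT}\convd\chi^2_s$ whenever the MLE is standard. When $\aU_0=\aL_0$ the threshold is not identified, and the statement refers to a threshold fixed in advance.

\begin{theorem}\label{t_wald}
Let Assumptions \ref{as_theta}--\ref{as_net} hold.
\begin{itemize}
\item[(a)] The MLE is standard if $\limsup(\alpha_0^*+\xi_0+\beta_0)<1$, and also if
\begin{equation}\label{damped}
\aU_0\le\aL_0\le\frac{r_0}{r_0-1}\,\aU_0 .
\end{equation}
\item[(b)] Fix all parameters but $\omega$, with a monotone response, and let $\omega$ range over an interval $J$ on which $\theta\in\cK$. Suppose that the initial law is either free of $\omega$ or stationary. For each $\epsilon>0$ there is a finite $C_\epsilon$, not depending on the networks, such that
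$$\limsup\ \sqrt{NT}\ \mathrm{Leb}\{\omega\in J:d_{NT}>\epsilon\}\le C_\epsilon .$$
\item[(c)] In the setting of (b), suppose that the expected average count converges for each $\omega\in J$. Then the MLE is standard at every interior continuity point of the limit, hence at all but countably many $\omega$.
\item[(d)] Suppose that the initial law is free of $\theta$, and that $\theta_0$ is drawn from a fixed probability density on $\cK$. Then $W_{NT}\convd\chi_s^2$ for $\eta=\Gamma\theta_0$, whether or not the response is monotone.
\end{itemize}
\end{theorem}

The first case of (a) gives the Wald theorem of \citet{pana} without their assumptions of weak dependence, decaying weights and nondegenerate information. By (c), a continuous phase transition does not harm inference: only a jump of the limiting mean can. Part (d) applies Le Cam's averaging argument \citep{lecam} to the expansion behind Theorem \ref{t_rate}.

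\section{A tipping point and implications for data analysis}\label{s_tip}

\subsection{The limit law at a tipping point}

\begin{example}\label{ex}
\textbf{(Network with one large block)} Let $T$ be even, $M=T^3$ and $N=2M$. Nodes $1,\dots,M$ form a complete graph, and the other nodes form disjoint linked pairs. The matrix $W$ is the row-normalized adjacency matrix, $y_{i0}=\lambda_{i0}=0$, and $\ell=0$. Assumptions \ref{as_init} and \ref{as_net} hold, with $\kappa=1/2$.
\end{example}

\begin{theorem}\label{t_tip}
Let $r\ge2$, $\aU>\aL>0$, $\beta>0$ and $\aU+\beta<1$. There exist $\omega^*,\xi>0$ satisfying \eqref{stable}, a constant $q>0$, and a Brownian motion $(B_0,B_-,B_+)$ in $\mathbb R^{1+5+5}$, whose components $B_\pm$ have distinct positive definite covariance matrices $\Sigma_\pm$, with the following properties. Consider Example \ref{ex} with $\omega_0=\omega^*+h/T^2$, $h\in\mathbb R$, under Assumption \ref{as_theta}.
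\begin{itemize}
\item[(a)] Let $\tau$ be the smaller of $1$ and the explosion time of
$$d\mathsf X(t)=\big(h+q\mathsf X(t)^2\big)dt+dB_0(t),\qquad \mathsf X(0)=-\infty .$$
Then $\big(\sqrt{NT}(\hat\theta-\theta_0),\Sh\big)\convd(V_\tau^{-1}S_\tau,V_\tau)$, where
$$S_\tau=B_-(\tau)+B_+(1)-B_+(\tau),\qquad V_\tau=\tau\Sigma_-+(1-\tau)\Sigma_+ .$$
\item[(b)] For almost every $1\times5$ matrix $\Gamma$, the null limit of $W_{NT}$ differs from $\chi_1^2$ for all $h$ outside a discrete set. For $h$ in some interval, the test asymptotically over-rejects at some nominal level.
\item[(c)] The MLE is not standard for any $h$, including $h=0$. For some $\epsilon>0$ and every neighbourhood $J$ of $\omega^*$, $\liminf\sqrt{NT}\,\mathrm{Leb}\{\omega\in J:d_{NT}>\epsilon\}>0$.
\end{itemize}
\end{theorem}

At $\omega^*$ the low equilibrium of the large block is about to disappear. The block stays near it until the accumulated noise pushes it to a high equilibrium. That noise is correlated with the score, so the network in effect performs optional stopping. Multiple equilibria of deterministic threshold networks are well known (see, e.g., \citealp{boudourides}), and so is the Riccati scaling of a noisy one-dimensional saddle-node (see \citealp{gm}). Theorem \ref{t_tip} obtains this scaling from \eqref{model} and determines its effect on inference.

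Theorems \ref{t_wald}(a) and \ref{t_tip} give a dichotomy. Fix a monotone response with positive coefficients, and $0<\beta<1-\aU$. \emph{The MLE is standard for all $\omega$, $\xi$, networks and initial laws allowed by Assumptions \ref{as_theta}--\ref{as_net} if and only if $\aU\le\aL$.}

\subsection{The simulation and empirical settings of Pan and Pan}

For car accidents in New York City, \citet{pana} report $\hat\alpha^{(1)}=0.126472$, $\hat\alpha^{(2)}=0.135026$, $\hat\xi=0.002727$, $\hat\beta=0.862244$ and $\hat r=10$. The contraction constant is $3\times10^{-6}$ below one, a margin far smaller than their standard errors. However, $\hat\rho=0.991443$ and $\hat\alpha^{(1)}<\hat\alpha^{(2)}<\frac{10}9\hat\alpha^{(1)}$. So Theorem \ref{t_wald}(a) covers a neighbourhood of the estimate on both sides of the contraction boundary.

Their simulations use $\nu_0=(0.5,0.7,0.6,0.1,0.1,5)'$, for which contraction fails. Here $\rho=0.9$ and the response is monotone, so this parameter is within the scope of Theorems \ref{t_rate} and \ref{t_main}.

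\section{Conclusion}

Under our assumptions, standard inference for a monotone PTNGARCH model does not require weak dependence. It holds exactly when the network multiplier is of smaller order than $\sqrt{NT}$. The exceptional intercepts have measure of order at most $(NT)^{-1/2}$, and a tipping point attains this order. We have not settled whether exceptions occur under a stationary start. For non-monotone responses beyond contraction we obtain only the rate and validity on average. Boundary hypotheses such as $\xi_0=0$, and networks on which all weights are small, are not covered.

\appendix
\section{Proofs of theoretical results}

Constants $c,C>0$ do not depend on $N$, $T$ or the network. An array has \emph{bounded moments} if each of its moments is bounded uniformly in all indices. Processes that are compared are driven by the same $N_{it}$.

\begin{lemma}\label{l_mom}
Under \eqref{stable} and Assumption \ref{as_init}(a), $y_{it}$, $z_{it}$ and $\lambda_{it}$ have bounded moments, locally uniformly in $\theta$. This does not require $w_{ii}=0$.
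\end{lemma}

\begin{proof}
If $Y$ is Poisson with mean $\lambda$, then $\E Y^p=\lambda\E(Y+1)^{p-1}$, so $\|Y\|_p\le\lambda+p$ by induction on $p$. Also $\psi(y)\le\aU y+\aL r$. Minkowski's inequality gives $\max_i\|\lambda_{i,t+1}\|_p\le C_p+\rho\max_i\|\lambda_{it}\|_p$ for $t\ge1$.
\end{proof}

For a path $y$ of counts, define the filter with the true initial values,
\begin{equation}\label{filter}
\lambda_{it}(\nu;y)=\sum_{k=1}^t\beta^{k-1}\big[\omega+\psi(y_{i,t-k})+\xi z_{i,t-k}\big]+\beta^t\lambda_{i0}=\tilde\lambda_{it}(\nu)+\beta^t\lambda_{i0}.
\end{equation}
Both filters are at least $\underline\omega=\min_\Theta\omega$. By Lemma \ref{l_mom}, they and their $\theta$-derivatives up to order three are dominated, uniformly in $\nu$, by variables $\Xi_{it}$ with bounded moments. We omit $r$ when $r=r_0$, and write $\dot\lambda_{it}$ for the gradient at $\theta_0$. The Poisson divergence $\kl(x,x')=x\log(x/x')-x+x'$ satisfies
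\begin{equation}\label{kl}
\frac{(x-x')^2}{2(x+x')}\le\kl(x,x')\le\frac{(x-x')^2}{x'} .
\end{equation}
The divergence between two path laws with the same initial law is the expected sum of $\kl$ over all $(i,t)$.

\subsection{Proof of Theorem \ref{t_stat}}

The vector $\Lambda_t=(\lambda_{it})_{i\le N}$ is a weak Feller chain. The recursion in Lemma \ref{l_mom} and the Krylov--Bogolyubov theorem give an invariant law with the stated moments.

For uniqueness we use a coupling of the kind in \citet{neumann}. Run two copies from deterministic states. While their counts agree, $\Lambda_t-\Lambda_t'$ is multiplied by $\beta$ at each step. So, given $\cH_{t-1}$, the counts agree from time $t$ on with probability $\exp\{-\|\Lambda_t-\Lambda_t'\|_1/(1-\beta)\}$. By Fatou's lemma, $\liminf\|\Lambda_t-\Lambda_t'\|_1<\infty$ almost surely. By L\'evy's zero--one law the counts therefore agree eventually, and $\Lambda_t-\Lambda'_t\to0$ almost surely. Uniqueness and convergence follow. \qed

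\subsection{Proof of Theorem \ref{t_rate}}

Consider vectors $a=(a_0,f_1,\dots,f_{\bar r},a_1,a_2)$. Put $f(0)=0$, $f(y)=f_{y\wedge\bar r}\,y$ for $y\ge1$, and
$$e_{it}(a)=a_0+f(y_{it})+a_1z_{it}+a_2\lambda_{it}.$$
The next claim takes the place of an ergodic theorem.

\begin{claim}\label{c_id}
The variable $\kappa_n=\inf_{|a|=1}n^{-1}\sum_i\sum_{t=\ell+2}^{T-1}|e_{it}(a)|$ satisfies $1/\kappa_n=O_p(1)$.
\end{claim}

\begin{proof}
Fix a large $B$. If $Y$ is Poisson with mean in $[\underline\omega,2B/\kappa]$ and is independent of $Y'$, then for any function $g$,
\begin{equation}\label{anti}
\E|g(Y)+Y'|\ge c_B|g(k)-g(0)|,\qquad k\le\bar r,
\end{equation}
because $Y$ takes each of the values $0$ and $k$ with probability at least $c_B$.

Write $\E'=\E(\cdot\mid\cH_{t-2})$. Call $(i,t)$ good if $w_{ij}\ge\kappa$ for some $j$ and $\lambda_{i,t-1}+\E'(y_{it}+z_{it})\le B$. For a good pair, $\lambda_{it}+w_{ij}\lambda_{jt}\le2B$ with conditional probability at least $1/2$. Apply \eqref{anti} given $\cH_{t-1}$, first with $Y=y_{it}$ and then with $Y=y_{jt}$. Since $w_{ii}=0$, this gives
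$$\max_k|f_k|+|a_1|\le C_B\E'|e_{it}(a)|,\qquad\text{hence}\qquad\E'|a_0+a_2\lambda_{it}|\le C_B\E'|e_{it}(a)| .$$
Given $\cH_{t-2}$, $\lambda_{it}$ is the sum of $\psi(y_{i,t-1})$ and an independent term, and $\psi(1)-\psi(0)=\aL_0\ge c$. So \eqref{anti} bounds $|a_2|$, and then $|a_0|$, in the same way. Thus $\E'|e_{it}(a)|\ge c_B|a|$ for good pairs.

By Assumption \ref{as_net} and Markov's inequality, for large $T$ the sum contains at least $\kappa n/4$ good pairs with probability at least $1-C/B$. The variables $N^{-1}\sum_i(|e_{it}(a)|-\E'|e_{it}(a)|)$ have bounded variance and are uncorrelated at lags of two or more. Their time average is therefore $o_p(1)$. This is uniform over $|a|=1$, because the Lipschitz constant in $a$ is $O_p(1)$. Since $B$ is arbitrary, the claim follows.
\end{proof}

\emph{Consistency.} Replacing $\tilde\lambda_{it}(\nu)$ by $\lambda_{it}(\nu)$ changes $\tilde L$ by $O_p(1/T)$, uniformly in $\nu$. The average of $(y_{it}-\lambda_{it})\log\lambda_{it}(\nu)$ has mean zero, variance $O(1/n)$, and Lipschitz constant $O_p(1)$ in $\theta$. Hence, uniformly in $\nu$,
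$$\tilde L(\nu_0)-\tilde L(\nu)=\frac1n\sum_{i,\,t>\ell}\kl\big(\lambda_{it},\lambda_{it}(\nu)\big)+o_p(1).$$
Let $\nu$ be any random point with $\tilde L(\nu)\ge\tilde L(\nu_0)$, and put $D_{it}=\lambda_{it}(\nu)-\lambda_{it}$. By \eqref{kl} and the Cauchy--Schwarz inequality, $n^{-1}\sum_{i,t>\ell}|D_{it}|=o_p(1)$. Moreover $D_{i,t+1}-\beta D_{it}=e_{it}(a)$, where
$$a_0=\omega-\omega_0,\quad f=\psi_\nu-\psi_{\nu_0},\quad a_1=\xi-\xi_0,\quad a_2=\beta-\beta_0 .$$
Claim \ref{c_id} gives $a=o_p(1)$. Since $f_1=\aL-\aL_0$ and $f_{\bar r}=\aU-\aU_0$, we get $\theta-\theta_0=o_p(1)$. If $r\ne r_0$, then $|f_{r\wedge r_0}|\ge|\aU_0-\aL_0|-|\theta-\theta_0|$. This proves the statement on $\hat r$.

\emph{Expansion.} Define, with sums over $1\le t\le T$,
$$S=\frac1{\sqrt n}\sum_{i,t}\Big(\frac{y_{it}}{\lambda_{it}}-1\Big)\dot\lambda_{it},\qquad V=\frac1n\sum_{i,t}\frac{\dot\lambda_{it}\dot\lambda_{it}'}{\lambda_{it}},\qquad\bar\lambda=\frac1n\sum_{i,t}\lambda_{it}.$$
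All three are $O_p(1)$. For $x\in\mathbb R^5$ we have $x'\dot\lambda_{i,t+1}-\beta_0x'\dot\lambda_{it}=e_{it}(a)$ with $|a|\ge|x|$. So $\kappa_n|x|\le2(x'Vx)^{1/2}\bar\lambda^{1/2}$, and $V^{-1}=O_p(1)$.

The part of $S$ with $t\le\ell$ has variance $O(\ell/T)$. If the $\lambda_{i0}$ are not zero, ignoring them changes the rest, in $L^1$, by at most $C\sqrt{N/T}\sum_{t>\ell}t\beta_0^{t-1}\le C\sqrt{N/T}\,\bar\beta^{\ell}\to0$. Thus $\sqrt n\,\partial\tilde L(\theta_0)/\partial\theta=S+o_p(1)$. The Hessian at $\theta_0$ equals $-V$, plus an average of martingale differences, plus $O_p((\ell+1)/T)$. The third derivatives are uniformly $O_p(1)$. By consistency and Taylor's formula,
\begin{equation}\label{exp}
\sqrt n(\hat\theta-\theta_0)=V^{-1}S+o_p(1),\qquad\Sh=V+o_p(1).
\end{equation}
This completes the proof. \qed

\subsection{Proof of Theorem \ref{t_main}}

For $h\in\mathbb R^5$, let $\Pp_h$ be the law of the initial state and the path with parameter $\theta_h=\theta_0+h/\sqrt n$ and unchanged initial law. We regard $V=V(y)$ and $\bar\lambda=\bar\lambda(y)$ as functions of the path, always computed at $\theta_0$. Claim \ref{c_inv} is the classical principle of \citet{sweeting} and \citet{jeganathan}. Neither it nor Claim \ref{c_lip} uses monotonicity.

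\begin{claim}\label{c_inv}
The MLE is standard if and only if, for every $h$ and every bounded Lipschitz $g$,
\begin{equation}\label{inv}
\E_hg(V)-\E_0g(V)\to0 .
\end{equation}
\end{claim}

\begin{proof}
The expansion above gives $\log(d\Pp_h/d\Pp_0)=h'S-\frac12h'Vh+o_p(1)$ under $\Pp_0$. By \eqref{kl}, $\E_h\log(d\Pp_h/d\Pp_0)\le C|h|^2$, so the likelihood ratios are uniformly integrable. Along a subsequence on which $(S,V)\convd(S_\infty,V_\infty)$, it follows that
$$\E_hg(V)\to\E\big[g(V_\infty)\exp(h'S_\infty-\tfrac12h'V_\infty h)\big].$$
This equals $\E g(V_\infty)$ for all $g$ and $h$ exactly when $S_\infty$ is $N(0,V_\infty)$ given $V_\infty$. The claim follows from \eqref{exp} and tightness.
\end{proof}

\begin{claim}\label{c_lip}
If two random paths $y,y'$ have bounded moments and the same initial state, then
$$\E|V(y)-V(y')|\le C\Big(\frac1n\sum_{i,\,t<T}\E\big[|y_{it}-y'_{it}|+|z_{it}-z'_{it}|\big]\Big)^{1/2}.$$
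\end{claim}

\begin{proof}
By \eqref{filter}, the $(i,t)$ summands differ by at most $AD$, where $A$ has bounded moments and $D=\sum_{k=1}^t\bar\beta^{k}(|y_{i,t-k}-y'_{i,t-k}|+|z_{i,t-k}-z'_{i,t-k}|)$. Use $\E AD\le(\E A^2D)^{1/2}(\E D)^{1/2}$, average over $(i,t)$, and apply Jensen's inequality.
\end{proof}

From now on the response is monotone. The next claim passes from a derivative at one point to a whole window of width $n^{-1/2}$.

\begin{claim}\label{c_conv}
Let $F$ be a function of the initial state and the counts that is nondecreasing in the counts. Suppose that its second moment is bounded for intercepts in a fixed neighbourhood of $\omega_0$, and let $f(\omega)$ be its mean. Then $0\le f'\le C\sqrt n$ in that neighbourhood. For $\omega,\omega'$ within $K/\sqrt n$ of $\omega_0$ and large $n$,
$$f'(\omega)^2\le C_K\sqrt n\,f'(\omega').$$
\end{claim}

\begin{proof}
Let $c_t=\sum_{k=0}^{t-1}\beta_0^k$. Construct the process as $y_{it}=I_{it}+N_{it}(\lambda_{it}-\omega c_t)$, with independent Poisson variables $I_{it}$ of mean $\omega c_t$. By \eqref{filter}, $\lambda_{it}-\omega c_t$ is a nondecreasing function of past counts that does not involve $\omega$. So $F$ is nondecreasing in each $I_{it}$.

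The total $I=\sum I_{it}$ is Poisson with mean $\omega n'$, where $n'=N\sum_tc_t\le Cn$. Given $I=k$, the $I_{it}$ arise from $k$ independent allocations whose law is free of $\omega$. Hence $\varphi(k)=\E(F\mid I=k)$ is nondecreasing and free of $\omega$. Therefore $f'(\omega)=\mathrm{Cov}(F,I)/\omega\le C\sqrt n$, and
$$e^{\omega n'}f'(\omega)=n'\sum_{k\ge0}\frac{(\omega n')^k}{k!}\big[\varphi(k+1)-\varphi(k)\big]$$
is a power series with nonnegative coefficients. With $\omega''=\omega^2/\omega'$, the Cauchy--Schwarz inequality gives
$$f'(\omega)^2\le f'(\omega')f'(\omega'')\exp\{n'(\omega-\omega')^2/\omega'\}\le C_K\sqrt n\,f'(\omega').\qedhere$$
\end{proof}

Taking $F$ to be the average count gives the bounds on $\chi_{NT}$. We now relate (a), (b) and (c) to the condition
\begin{equation}\label{window}
\Delta(K):=m(\omega_0+K/\sqrt n)-m(\omega_0-K/\sqrt n)\to0\quad\text{for every }K>0 .
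\end{equation}
Let $y^\pm$ be the processes with intercepts $\omega_0\pm K/\sqrt n$. By induction on $t$, $y^-\le y\le y^+$.

\emph{(b) is equivalent to \eqref{window}.} Under (b), Claim \ref{c_conv} gives $m'=o(\sqrt n)$ uniformly on each window. Under \eqref{window}, $m'=o(\sqrt n)$ at some point of the window with $K=1$, and hence at $\omega_0$ by the same claim.

\emph{\eqref{window} implies (a).} Fix $h$. A change of the coefficients is not dominated by a change of the intercept, because counts are unbounded, so we truncate it. Let $y^K$ be the process with intensities
$$\lambda_{it}(\theta_0;y^K)+\big[\lambda_{it}(\theta_h;y^K)-\lambda_{it}(\theta_0;y^K)\big]_K,$$
where $[\cdot]_K$ is the projection onto $[-K/\sqrt n,K/\sqrt n]$. Since $\lambda_{it}(\theta_0;\cdot)$ is nondecreasing and $c_t\ge1$, induction gives $y^-\le y^K\le y^+$. Also
$$\xi_0\E(z^+_{it}-z^-_{it})\le\E(\lambda^+_{i,t+1}-\lambda^-_{i,t+1})=\E(y^+_{i,t+1}-y^-_{i,t+1}),$$
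which controls the network averages even when $W$ has large column sums. Claim \ref{c_lip} yields $\E|V(y^K)-V(y)|\le C\Delta(K)^{1/2}\to0$.

By \eqref{kl}, the divergence of $\Pp_h$ from the law of $y^K$ is at most
$$\frac Cn\sum_{i,t}\E_h\big(|h|\,\Xi_{it}-K\big)_+^2\le\frac{C|h|^4}{K^2}.$$
By Pinsker's inequality, $\limsup|\E_hg(V)-\E_0g(V)|\le C_g|h|^2/K$. Letting $K\to\infty$ proves \eqref{inv}.

\emph{(a) implies (c).} Let $\theta^\circ=(\omega_0,\aU_0,\aL_0,\xi_0,0)'$. By \eqref{filter}, $\theta^{\circ\prime}\dot\lambda_{it}=\lambda_{it}-\beta_0^t\lambda_{i0}$. The last term contributes variance $O(1/T)$ to $\theta^{\circ\prime}S$, and $O_p(1/T)$ to $\theta^{\circ\prime}V\theta^\circ$. Hence $R_{NT}=\theta^{\circ\prime}S/(\theta^{\circ\prime}V\theta^\circ)^{1/2}+o_p(1)$, which is asymptotically $N(0,1)$ under (a).

\emph{(c) implies \eqref{window}.} Since $\E R_{NT}^2\le C$, (c) gives $\E R_{NT}\to0$. Take $F=-\bar\lambda(y)^{-1/2}$, which is bounded and nondecreasing. For $\epsilon>0$, the process with intensities $(1+\epsilon)\lambda_{it}(\theta_0;\cdot)$ dominates the process with intercept $(1+\epsilon)\omega_0$, because $\lambda_{it}(\theta_0;\cdot)\ge\omega_0c_t$. Writing its law through the likelihood ratio gives
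$$f\big((1+\epsilon)\omega_0\big)\le\E\Big[F\,(1+\epsilon)^{\sum y_{it}}e^{-\epsilon\sum\lambda_{it}}\Big],$$
with equality at $\epsilon=0$. For fixed $N,T$ the counts have exponential moments, so we may differentiate at zero:
$$\omega_0f'(\omega_0)\le\E\Big[F\sum(y_{it}-\lambda_{it})\Big]=-\sqrt n\,\E R_{NT}=o(\sqrt n).$$
By Claim \ref{c_conv}, the nonnegative variable $F(y^+)-F(y^-)$ tends to zero in mean. The moment bounds then give $\E[\bar\lambda(y^+)-\bar\lambda(y^-)]\to0$. This expectation is $\Delta(K)+O(n^{-1/2})$. \qed

\subsection{Proof of Theorem \ref{t_wald}}

(a) In the contraction case, let $\lambda^h_{it}$ be the intensity of the process with parameter $\theta_h$. Then
$$\max_i\E|\lambda^h_{i,t+1}-\lambda_{i,t+1}|\le C|h|n^{-1/2}+(\alpha_0^*+\xi_0+\beta_0)\max_i\E|\lambda^h_{it}-\lambda_{it}| .$$
So the counts differ by $O(n^{-1/2})$ in mean, uniformly in $(i,t)$, and Claims \ref{c_lip} and \ref{c_inv} apply.

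Under \eqref{damped}, $\psi(y)=a(y)y$ is nondecreasing while the regime coefficient $a(y)$ is nonincreasing. We show that $m(\omega)/\omega$ is nonincreasing. Then $\chi_{NT}\le m(\omega_0)/\omega_0\le C$, and Theorem \ref{t_main} applies.

Let $y,y'$ have intercepts $\omega<\omega'$, and put $p=\omega/\omega'$. From the same initial state define
$$y^\circ_{it}=N_{it}(\lambda^\circ_{it}),\qquad\lambda^\circ_{i,t+1}=\omega+a(y'_{it})y^\circ_{it}+\xi z^\circ_{it}+\beta\lambda^\circ_{it}.$$
By induction $\lambda^\circ\le\lambda'$ and $y^\circ\le y'$. Hence $a(y'_{it})y^\circ_{it}\le\psi(y^\circ_{it})$, and a second induction gives $y^\circ\le y$.

Let $\cG_t$ be generated by the initial state and by $y'$ up to time $t$. We claim that $\E(\lambda^\circ_{it}\mid\cG_{t-1})\ge p\lambda'_{it}$. This is clear for $t=1$; assume it at time $t$. The law of $(y'_{jt})_j$ given $\cH_{t-1}$ depends only on $\cG_{t-1}$, so the inequality also holds given $\cG_t$. Given $\cH_{t-1}$ and $\cG_t$, the count $y_{it}^\circ$ is binomial with parameters $y'_{it}$ and $\lambda^\circ_{it}/\lambda'_{it}$. Thus $\E(y^\circ_{it}\mid\cG_t)\ge py'_{it}$. The recursion for $\lambda^\circ$ is linear with $\cG_t$-measurable coefficients, so the claim holds at time $t+1$. It follows that $m(\omega)\ge p\,m(\omega')$.

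(b) There is a $\delta>0$ such that, along every admissible sequence, eventually $\chi_{NT}\le\delta\sqrt n$ implies $d_{NT}\le\epsilon$, for all $\omega\in J$. Otherwise a diagonal choice would produce a sequence that satisfies (b) but not (a) of Theorem \ref{t_main}.

Let $\bar m(\omega)$ be the expected average count when $\omega$ is the true intercept. It is bounded and nondecreasing. If the initial law is free of $\omega$, then $m=\bar m$. For the stationary start, note that the stationary laws are limits from the zero state, and so increase stochastically with $\omega$. In both cases,
\begin{equation}\label{mbar}
m(\omega)\le\bar m(\omega)\ \text{ for }\omega\ge\omega_0,\qquad m(\omega)\ge\bar m(\omega)\ \text{ for }\omega\le\omega_0 .
\end{equation}
Thus $\chi_{NT}\le\bar m'$ almost everywhere, and $\int_J\bar m'\le C$. By Markov's inequality, the set $\{\chi_{NT}>\delta\sqrt n\}$ has measure at most $C/(\delta\sqrt n)$.

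(c) By \eqref{mbar}, $\Delta(K)\le\bar m(\omega_0+\epsilon)-\bar m(\omega_0-\epsilon)$ for each small $\epsilon>0$ and large $n$. So \eqref{window} holds at continuity points of the limit. A monotone limit has at most countably many discontinuities.

(d) The expansions are uniform over $\cK$, since they hold along every sequence $\theta_0$. So the proof of Claim \ref{c_inv} applies when $\theta_0$ has a density $\pi$. Write $V_\theta$ for $V$ computed at $\theta$. Condition \eqref{inv} becomes
$$\int\pi(\theta-h/\sqrt n)\,\E_\theta g(V_{\theta-h/\sqrt n})\,d\theta-\int\pi(\theta)\,\E_\theta g(V_\theta)\,d\theta\to0 .$$
This holds because translation is continuous in $L^1$ and $\E_\theta|V_{\theta-h/\sqrt n}-V_\theta|=O(n^{-1/2})$. \qed

\subsection{Proof of Theorem \ref{t_tip}}

By \eqref{exp}, part (a) amounts to $(S,V)\convd(S_\tau,V_\tau)$. In the large block, replace $z_{it}$ by $\bar y_t=M^{-1}\sum_{j\le M}y_{jt}$. The difference is $O(1/M)$ in every $L^p$. So the two path laws have divergence $O(n/M^2)\to0$, and $(S,V)$ changes by $O_p(\sqrt n/M)=o_p(1)$. We work with the modified model.

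For $i\le M$ we can now write $\lambda_{it}=U_t+b_{it}$, where $U_0=b_{i0}=0$ and
$$U_{t+1}=\beta U_t+u_{t+1},\qquad u_{t+1}=\omega_0+\xi\bar y_t,\qquad b_{i,t+1}=\psi(y_{it})+\beta b_{it}.$$
We call $u_t$ the \emph{input}. Claim \ref{c_one} treats one node under constant input. Claims \ref{c_lin} and \ref{c_pass} reduce the block to a scalar recursion, and Claim \ref{c_after} describes it after tipping.

A \emph{state} is a pair $X=(U,\mu)$, where $U\ge0$ and $\mu$ is a law on $[0,\infty)$ with finite mean. Differences of states lie in the Banach space $\mathbb R\times\mathcal L^*$, with the sum norm, where $\mathcal L$ is the space of Lipschitz functions on $[0,\infty)$ modulo constants. On differences of laws, the norm of $\mathcal L^*$ is the Wasserstein distance. Put
$$P_Uf(b)=\E f\big(\psi(Y)+\beta b\big),\quad Y\sim\mathrm{Poisson}(U+b),$$
$$\Phi_u(U,\mu)=(\beta U+u,\ \mu P_U),\qquad\phi(U,\mu)=U+\textstyle\int b\,\mu(db).$$
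By the Poisson coupling, $\Phi_u(X)$ is Lipschitz and nondecreasing in $(u,X)$, with laws ordered stochastically. The $j$-th derivative of $P_Uf(b)$ in $U$ is the mean of the $j$-th forward difference in $Y$ of $f(\psi(Y)+\beta b)$. For $j\ge1$, its supremum and its Lipschitz constant in $b$ are at most $2^j(\alpha^*+\beta)\mathrm{Lip}(f)$. Hence $U\mapsto P_U$ is smooth in operator norm on $\mathcal L$, and $\Phi_u$ extends to a smooth map on the part $\{U>0\}$ of the affine space that contains the states.

\begin{claim}\label{c_one}
For $u>0$, $\Phi_u$ has a unique fixed state $X(u)$, which is smooth in $u$. For $u$ in a compact subset of $(0,\infty)$ and $X$ in a bounded set of states, $\|\Phi_u^k(X)-X(u)\|\le C\gamma^k$ with $\gamma<1$. Moreover, $P_U$ has spectral radius less than one on $\mathcal L$ for every $U>0$.
\end{claim}

\begin{proof}
Consider the chain with kernel $P_U$ started at $b_0=b$, with intensities $\lambda_t=U+b_t$ and counts $y_t$. Ordered starting points stay ordered, so $\|P_U^t\|$ is at most the Lipschitz constant of $b\mapsto\E_bb_t$. With $H_t(b)=\E_b[y_t1_{\{y_t<r\}}]$ we have
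$$\E_bb_{t+1}=\aU U+(\aU+\beta)\E_bb_t-(\aU-\aL)H_t(b).$$
Thus $\|P_U^t\|\to0$ provided that $\sup_b|H_t'(b)|\to0$.

Differentiating the likelihood gives $H_t'(b)=\E_b[y_t1_{\{y_t<r\}}A_t]$, where $A_t=\sum_{k=0}^t\beta^k(y_k/\lambda_k-1)$. As $\lambda_k\ge\beta^k(U+b)$, we have $\E_bA_t^2\le C/(U+b)$. This handles large $b$. For $b$ in a bounded set and $j<t$, use $\E_b(A_t-A_j)^2\le C\beta^{2j}$ and
$$\E_b\big[y_t1_{\{y_t<r\}}A_j\big]=\E_b\big[\big(H_{t-j-1}(b_{j+1})-H_{t-j-1}(0)\big)A_j\big].$$
By ordering and the coupling in the proof of Theorem \ref{t_stat}, $H_t(\cdot)-H_t(0)\to0$ boundedly and uniformly on bounded sets. Letting $t\to\infty$ and then $j\to\infty$ proves $\sup_b|H'_t(b)|\to0$.

So the spectral radius is less than one, and by continuity $\|P_U^t\|\le C\gamma^t$ locally uniformly in $U$. The invariant law $\pi_U$ is unique. It is smooth in $U$, because $\pi_U-\pi_{U'}=(\pi_{U'}P_U-\pi_{U'})(I-P_U)^{-1}$. Set $X(u)=(U,\pi_U)$ with $U=u/(1-\beta)$. Along an orbit of $\Phi_u$, $U_k\to U$ geometrically and
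$$\mu_{k+1}-\pi_U=(\mu_k-\pi_U)P_U+\mu_k(P_{U_k}-P_U).$$
The last term has norm at most $\alpha^*|U_k-U|$, which gives the geometric bound.
\end{proof}

\emph{Choice of $\xi$ and $\omega^*$.} The stationary mean $G(u)=\phi(X(u))$ is smooth and strictly increasing, and
$$(1-\aU-\beta)G(u)=u-(\aU-\aL)H(u),$$
where $H(u)$ is the stationary mean of $y1_{\{y<r\}}$. Since $r\ge2$, $H$ is positive, and $H(u)\to0$ as $u\to\infty$. So $H'(u^\sharp)<0$ at some $u^\sharp$. Because $\aU>\aL$, this gives $G'(u^\sharp)>1/(1-\aU-\beta)$. Choose
$$1/G'(u^\sharp)<\xi<1-\aU-\beta,\qquad\text{and put}\quad\Omega(u)=u-\xi G(u).$$
Then \eqref{stable} holds, $cu\le\Omega(u)\le u$, and $\Omega'(u^\sharp)<0$.

By Sard's theorem applied to $G'$, for almost every $\xi$ all critical points of $\Omega$ are nondegenerate. Pairs $u\ne u'$ of nondegenerate critical points lie on countably many smooth arcs parametrized by $\xi$. Along these, $\Omega(u)-\Omega(u')$ has derivative $G(u')-G(u)\ne0$. So we may choose $\xi$ such that the critical points are nondegenerate and the critical values are distinct.

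Let $u_-$ be the smallest maximizer of $\Omega$ on $(0,u^\sharp]$, let $\omega^*=\Omega(u_-)$, and let $u_+$ be the next solution of $\Omega(u)=\omega^*$. Then
\begin{equation}\label{shape}
\Omega'(u_-)=0,\quad\Omega''(u_-)<0,\quad\Omega'(u_+)>0,\quad\Omega<\omega^*\ \text{on }(0,u_+)\setminus\{u_-\}.
\end{equation}
Define $\Psi(X)=\Phi_{\omega^*+\xi\phi(X)}(X)$, $X^*=X(u_-)$ and $\iota=(1,0)$. Then
\begin{equation}\label{curve}
\Psi(X(u))-X(u)=(\omega^*-\Omega(u))\,\iota .
\end{equation}

\begin{claim}\label{c_lin}
There are a bounded linear functional $\zeta$ and a vector $e$, with $\zeta(\iota)=\zeta(e)=1$ and $\phi(e)>0$, that have the following properties. Write $X-X^*=xe+Q$ with $\zeta(Q)=0$.
\begin{itemize}
\item[(i)] For some $q>0$, $\gamma<1$ and an equivalent norm, the coordinates $(x',Q')$ of $\Psi(X)$ satisfy, near $X^*$,
$$x'=x+qx^2+O(|x|^3+|x|\|Q\|+\|Q\|^2),\qquad\|Q'\|\le\gamma\|Q\|+C(x^2+\|Q\|^2).$$
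\item[(ii)] $\zeta(0,\cdot)$ is the integral of a nondecreasing Lipschitz function $f^*$.
\item[(iii)] The $\Psi$-orbit of the zero state converges to $X^*$, with $x<0$ and $\|Q\|=O(x^2)$.
\end{itemize}
\end{claim}

\begin{proof}
We use $\phi$ also for its linear part. The derivative $L_0=D\Phi_{u_-}(X^*)$ is triangular with diagonal blocks $\beta$ and $P_U$, so its spectral radius is less than one. It preserves the cone of vectors whose first component is nonnegative and whose second is nonnegative on nondecreasing functions. The derivative of $\Psi$ is $L=L_0+\xi\iota\phi$.

Put $g_k=\xi\phi(L_0^k\iota)\ge0$, so that $g_0=\xi>0$. Since $X'(u_-)=(I-L_0)^{-1}\iota$, we have $\sum g_k=\xi G'(u_-)=1$. For complex $z$ outside the spectral disc of $L_0$, with $R_z=(z-L_0)^{-1}$,
$$(z-L)^{-1}=R_z+\frac{\xi\,(R_z\iota)(\phi R_z)}{1-\sum_kg_kz^{-k-1}} .$$
On $|z|\ge1$ the denominator vanishes only at $z=1$, where its derivative is $\bar g=\sum(k+1)g_k>0$. Hence $1$ is a simple eigenvalue with spectral projection $e\zeta$, where
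$$e=X'(u_-)/\bar g,\qquad\zeta=\xi\phi(I-L_0)^{-1},$$
and $L$ has spectral radius less than one on $\ker\zeta$. Taylor's formula gives (i), with $q=\frac12\zeta D^2\Psi(e,e)$. Applying $\zeta$ to \eqref{curve} and differentiating twice gives $q=-\Omega''(u_-)/(2\bar g^2)>0$. Part (ii) holds with $f^*=\xi\sum_kP_U^k\mathrm{id}$, the series converging in $\mathcal L$.

The orbit in (iii) increases and lies below $X^*$. It therefore converges in norm to a fixed state $X(u)$ with $u\le u_-$ and $\Omega(u)=\omega^*$. By \eqref{shape} this state is $X^*$. The orbit never reaches $X^*$, since the gap in $U$ at each step is at least $\beta$ times the previous gap. On the cone $\zeta\ge\xi\phi$, and $\phi(X^*-X)$ is the original norm of $X^*-X$ when $X\le X^*$. So along the orbit $x<0$ and $\|Q\|=O(|x|)$. Then (i) gives $x'/x\to1$ and $\|Q'\|\le\gamma\|Q\|+Cx^2$, whence $\|Q\|=O(x^2)$.
\end{proof}

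Let $X_t=(U_t,\mu_t)$, where $\mu_t$ is the empirical law of $(b_{it})_{i\le M}$. It is $\cH_{t-1}$-measurable, and
$$X_{t+1}=\Psi(X_t)+hT^{-2}\iota+\varepsilon_t,\qquad\varepsilon_t=\big(\xi(\bar y_t-\phi(X_t)),\ \mu_{t+1}-\mu_tP_{U_t}\big).$$
The norm of the second component is the integral over $b$ of the absolute value of an average of $M$ conditionally independent centred indicators. By the Minkowski and Marcinkiewicz--Zygmund inequalities, its $L^4$ norm is at most $CM^{-1/2}\int_0^\infty\Pp(b_{1,t+1}>b)^{1/4}db$. The first component is likewise $O(M^{-1/2})$ in $L^4$. Thus $\E\|\varepsilon_t\|^4\le CT^{-6}$, and the event
$$E_T=\Big\{\max_{t\le T}\|\varepsilon_t\|\le T^{-6/5}\Big\}$$
has probability $1-O(T^{-1/5})$. Claims \ref{c_pass} and \ref{c_after} are deterministic statements on $E_T$, for large $T$.

Let $(x_t,Q_t)$ be the coordinates of $X_t$. Choose $A$ large, then $\delta>0$ small, and then a fixed time $t_1$ at which the orbit of Claim \ref{c_lin}(iii) has $-\delta/2<x<0$ and $\|Q\|\le Ax^2/2$. By continuity, $X_{t_1}$ converges to that point of the orbit. Let $t_2$ be the first $t\ge t_1$ with $|x_t|\ge\delta$, or $T$ if there is no such $t\le T$. Put $\mathcal M_t=T\sum_{j<t}\zeta(\varepsilon_j)$.

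\begin{claim}\label{c_pass}
For all but $O(T^{1/2})$ times $t\le t_2$ we have $|u_t-u_-|\le CT^{-1/2}$. If $\max_{t\le t_2}|\mathcal M_t-B(t/T)|\to0$ for a continuous function $B$, then $t_2/T\to\tau(B)$, the time $\tau$ of the theorem with $B$ in place of $B_0$.
\end{claim}

\begin{proof}
Put $v_t=x_t^2+T^{-6/5}$. Suppose that $|x_t|\le\delta$ and $\|Q_t\|\le Av_t$. Claim \ref{c_lin}(i) gives $|v_{t+1}/v_t-1|\le C_A\delta$ and $\|Q_{t+1}\|\le(\gamma A+C+CA^2v_t)v_t$. For our choice of $A$ and $\delta$, the latter is at most $Av_{t+1}$. By induction, for $t_1\le t<t_2$,
\begin{equation}\label{scalar}
x_{t+1}=x_t+qx_t^2+hT^{-2}+\zeta(\varepsilon_t)+O\big(|x_t|^3+|x_t|T^{-6/5}+T^{-12/5}\big).
\end{equation}
In particular,
\begin{equation}\label{fast}
qx_t^2/2\le x_{t+1}-x_t\le2qx_t^2\qquad\text{when }T^{-1/2}\le|x_t|\le\delta,
\end{equation}
and then $-1/x_t$ increases by at least $q/4$ per step. Let $t'$ and $t''$ be the first times after $t_1$ with $x_t\ge-T^{-1/2}$ and $x_t\ge T^{-1/2}$ respectively, capped at $T$. By \eqref{scalar} and \eqref{fast}, $t'\to\infty$, both $t'$ and $t_2-t''$ are $O(T^{1/2})$, and $|x_t|\le2T^{-1/2}$ on $[t',t'']$. This gives the first assertion.

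For $t'\le t<t''$, put $p_t=Tx_t-\mathcal M_t$. By \eqref{scalar}, uniformly in $t$,
$$p_{t+1}-p_t=T^{-1}\big[h+q(p_t+B(t/T))^2+o(1)(1+p_t^2)\big].$$
Since $p_t=O(T^{1/2})$, this increment is $o(1+|p_t|)$. Hence $\arctan p_t$ follows the Euler scheme with step $1/T$, up to errors $o(1/T)$ per step, for
$$\vartheta'=h\cos^2\vartheta+q(\sin\vartheta+B\cos\vartheta)^2 .$$
It starts at rescaled time $o(1)$ from $-\pi/2+o(1)$. If $t''<T$, it ends at $\pi/2-o(1)$. By Gronwall's inequality it stays uniformly close to the solution with $\vartheta(0)=-\pi/2$. That solution crosses $\pm\pi/2$ with speed $q>0$, and $\tan\vartheta+B$ is the Riccati path started from $-\infty$. So $t''/T$ converges to its explosion time, capped at $1$.
\end{proof}

\begin{claim}\label{c_after}
For each $\epsilon>0$ there is a $k_\epsilon$ such that $|u_t-u_+|\le\epsilon$ for $t_2+k_\epsilon\le t\le T$.
\end{claim}

\begin{proof}
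The states are bounded, because $\phi(X_{t+1})\le\omega^*+\rho\phi(X_t)+o(1)$. Also $X_{t+1}=\Phi_{u_{t+1}}(X_t)+o(1)$ and $u_{t+1}=\omega^*+\xi\phi(X_t)+o(1)$. Fix $k$, and let $u\in[u_-,u_++1]$. Monotonicity and Claim \ref{c_one} give
\begin{equation}\label{compare}
u_{t-k+1},\dots,u_t\ge u\quad\Longrightarrow\quad u_{t+1}\ge u+\omega^*-\Omega(u)-C\gamma^k-o(1),
\end{equation}
where $C$ and $\gamma$ do not depend on $\delta$. The analogous upper bound holds if these inputs are at most $u$.

Suppose $t_2<T$. By \eqref{fast}, $x_t\in[\delta/2,\delta]$ during the last $k_0=\lfloor c/\delta\rfloor$ steps before $t_2$. Since $\phi(e)>0$ and $\|Q_t\|=O(\delta^2)$, the resulting inputs are at least $u_-+c\delta$. By \eqref{shape}, $\omega^*-\Omega\ge c'\delta^2$ on $[u_-+c\delta,u_+-\delta]$, and $c'\delta^2>2C\gamma^{k_0}$ for small $\delta$. So by \eqref{compare}, a lower bound in this interval persists and improves by a fixed amount every $k_0$ steps. After a bounded time all inputs exceed $u_+-\delta$. Repeating the argument with a larger $k$ raises the bound to $u_+-\epsilon$.

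For the upper bound, note that all inputs up to time $t_2$ are below $u_+$, that $t_2\to\infty$, and that $\Omega(u_++\epsilon)>\omega^*$ for small $\epsilon$. The upper version of \eqref{compare} with a large $k$ gives $u_t\le u_++\epsilon$ by induction.
\end{proof}

\emph{Proof of (a).} For $i\le M$, let $(y_{it}^\pm,\lambda_{it}^\pm,b_{it}^\pm)$ now denote node $i$ run from zero with the constant input $u_\pm$. Define $\dot\lambda^\pm_{it}$ by the recursion for $\dot\lambda_{it}$, using these variables and $G(u_\pm)$ in place of $\bar y_t$. Let $\varsigma_t$ be the sign $-$ for $t<t_2$ and $+$ otherwise. It is $\cH_{t-1}$-measurable. We first show that
\begin{equation}\label{ref}
\frac1{MT}\sum_{i\le M,\,t\le T}\E|\lambda_{it}-\lambda_{it}^{\varsigma_t}|\to0 .
\end{equation}
Fix a sign $\varsigma$, a small $\epsilon>0$ and $k<t$. At time $t-k$, start one auxiliary node from intensity $0$ with input $u_\varsigma-\epsilon$, and another from intensity $\lambda_{i,t-k}+\lambda^\varsigma_{i,t-k}$ with input $u_\varsigma+\epsilon$. If the last $k$ inputs are within $\epsilon$ of $u_\varsigma$, these two nodes enclose both $\lambda_{it}$ and $\lambda_{it}^\varsigma$. By Claim \ref{c_one}, their expected difference is at most $C(\epsilon+\gamma^k)$. By Claims \ref{c_pass} and \ref{c_after}, on $E_T$ the inputs meet this condition with $\varsigma=\varsigma_t$ for all but $o(T)$ times. With the moment bounds this proves \eqref{ref}.

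The same approximation follows for the counts. It then follows for $b_{it}$ and $\dot\lambda_{it}$, which are geometrically weighted sums over the past, because the sign changes at most once. By the moment bounds it holds in every $L^p$. Each linked pair has the same counts as its version with intercept $\omega^*$ up to time $T$ with probability $1-O(1/T)$. We use that version as the reference process for both signs when $i>M$.

By Claim \ref{c_lin}(ii), $\mathcal M_t=(MT)^{-1/2}\sum_{j<t}\sum_{i\le M}[J_{ij}-\E(J_{ij}\mid\cH_{j-1})]$, where $J_{ij}=\xi y_{ij}+f^*(b_{i,j+1})$. The summands of $\mathcal M$ and of $S$, and their differences from the reference versions, are centred and independent across nodes given the past. By \eqref{ref} and Doob's inequality, we may replace them by the reference versions with sign $\varsigma_t$. The error is $o_p(1)$, uniformly over $t\le t_2$ in the case of $\mathcal M$. The same replacement is valid in $V$.

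The reference processes are independent and identically distributed across the nodes of the block, and across the pairs. Each is monotone and starts from zero, so moving its starting time back to $-\infty$ increases it to a stationary limit. Hence the joint covariances of the reference summands converge as $t\to\infty$. By the law of large numbers across nodes, the bounded fourth moments and the martingale functional central limit theorem, three partial sum processes converge jointly to a Brownian motion $(B_0,B_-,B_+)$. They are the reference version of $\mathcal M$ with sign $-$, and the reference versions of $S$ with signs $-$ and $+$. The same law of large numbers gives $V=V_{t_2/T}+o_p(1)$. Claim \ref{c_pass} and Skorokhod's representation now yield $(S,V)\convd(S_\tau,V_\tau)$.

Both $\Sigma_\pm$ dominate the contribution of the pairs, which is positive definite by Theorem \ref{t_rate} applied to the pairs alone. Their $(1,1)$ entries differ, because the block contributes $\frac12(1-\beta)^{-2}\E(1/\lambda^\pm)$ and $\lambda^+>\lambda^-$. This proves (a).

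\emph{Proof of (b).} Let $\sigma^2=\mathrm{Var}\,B_0(1)$ and $v=\mathrm{Cov}(B_-(1),B_0(1))$. Since $f^*$ and $\psi$ are nondecreasing, the conditional covariance of $y_{it}^-$ and $J_{it}^-$ is at least $\xi\lambda^-_{it}$. So the first coordinate of $v$ is positive, and $\sigma>0$.

For $\Gamma=c'\ne0$, the null limit of $W_{NT}$ is $\mathcal W=(c'V_\tau^{-1}S_\tau)^2/(c'V_\tau^{-1}c)$. The process $B_--\sigma^{-2}vB_0$ is independent of $B_0$, and $\tau$ is a stopping time of $B_0$. Together with the strong Markov property, this gives
$$\E\big[S_\tau S_\tau'\mid\tau,B_0(\tau)\big]=V_\tau+\sigma^{-4}\big(B_0(\tau)^2-\sigma^2\tau\big)vv' .$$
Put $a(\tau)=(c'V_\tau^{-1}v)^2/(c'V_\tau^{-1}c)$, and let $\bar a(h)=\E a(\tau)$. Changing $h$ adds a linear drift to $B_0$. By the Cameron--Martin formula,
$$\bar a(h+\epsilon)=\E\Big[a(\tau)\exp\Big\{\frac{\epsilon B_0(\tau)}{\sigma^2}-\frac{\epsilon^2\tau}{2\sigma^2}\Big\}\Big].$$
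So $\bar a$ is analytic, and differentiating twice gives the identity
$$\E\mathcal W-1=\bar a''(h).$$
The path $p=\mathsf X-B_0$ solves $p'=h+q(p+B_0)^2$. Hence $\tau\to1$ as $h\to-\infty$, and $\tau\to0$ as $h\to\infty$. The bounded function $\bar a$ therefore has limits $a(1)$ and $a(0)$. These agree only if
$$(c'\Sigma_+^{-1}v)^2\,c'\Sigma_-^{-1}c=(c'\Sigma_-^{-1}v)^2\,c'\Sigma_+^{-1}c .$$
Suppose this held for all $c$. The two linear forms would have the same zeros, so $\Sigma_+^{-1}v=k\Sigma_-^{-1}v$ with $k\ne0$. Then $\Sigma_+^{-1}=k^2\Sigma_-^{-1}$, which forces $k=1$ and contradicts $\Sigma_+\ne\Sigma_-$. So the polynomial equation fails for almost every $c$.

For such $c$, the function $\bar a$ is bounded and not constant, so it is neither convex nor concave. Thus $\bar a''$ has isolated zeros and takes both signs. Where $\bar a''\ne0$, the law of $\mathcal W$ is not $\chi^2_1$. Where $\bar a''>0$, we have $\Pp(\mathcal W>x)>\Pp(\chi_1^2>x)$ for a set of $x$ of positive measure.

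\emph{Proof of (c).} Since $\sqrt n=\sqrt2\,T^2$ and $m$ is nondecreasing, condition \eqref{window} for one $h$ implies it for all $h$. By (b) it therefore fails for every $h$. By (a), $d_{NT}$ converges for each $h$, and the limit is thus positive. It exceeds some $\epsilon>0$ on a bounded set of $h$ of positive measure. Fatou's lemma completes the proof. \qed

\end{document}
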